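# BANDIT PROBLEMS WITH COMPETING GOALS: DECOMPOSITION BY ONE RESTART INDEX PER GOAL

Claude

*Autonomous unpublished manuscript*

Each of $N$ independent Markov projects may finish with one of $q$ outcomes, and one project is advanced at a time. A nonnegative discounted reward is earned when $k_c$ projects have finished with outcome $c$. The basic example is deciding whether at least $k$ of the projects succeed. In general no single index solves this problem. We show that it nevertheless decomposes whenever $\sum_c(N-k_c)<N$. Each state receives one index per outcome, the value of a restart problem, and it is optimal to advance a project that is among the $k_c$ best for every goal $c$ still open. The result extends to goals given by matroids such that any choice of one basis per goal has a common element. These are the only monotone goals for which the index rankings always determine an optimal policy. An undiscounted version holds for finite absorbing chains. When the projects share one birth-and-death law, a rule based on order statistics stochastically minimizes the time needed to evaluate any function of the number of successes. This extends the optimality of "running the middle" from three identical diffusions to any number of them and any quota.

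**1. Introduction and summary.** In the multi-armed bandit problem all projects serve a single purpose. Sequential experiments often have two. A treatment may be adopted once $k$ of $N$ trials have succeeded, and abandoned once $N-k+1$ have failed. A promising trial then brings one decision closer and an unpromising trial the other. If each trial is a Markov chain that can be interrupted and resumed, reaching the decision quickly is an $N$-dimensional Markov decision problem. We ask whether it reduces to one-dimensional problems, as Gittins and Jones (1974) showed the bandit problem does.

Katehakis and Veinott (1987) identified the Gittins index of a state with the value of a problem in which the project may be restarted in that state. A restart problem can be posed for any outcome at which one cares to aim, so their characterization supplies one index for each outcome. We show that these indices, used together, solve the problem.

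Three lines of earlier work are closest to ours.

- *One goal.* Dumitriu, Tetali and Winkler (2003) minimize the expected cost of bringing one of several chains to its target. Gupta, Jiang, Scully and Singla (2019) treat a single matroid goal with undiscounted additive costs. Scully and Terenin (2025) survey this area.
- *Two goals and one-step projects.* Ben-Dov (1981) and Salloum and Breuer (1984) solve $k$-out-of-$N$ testing by intersecting two lists. Their rule is optimal conditionally on each answer, as explained by Boros and Ünlüyurt (1999) and Gkenosis et al. (2018). We borrow that idea. Ünlüyurt (2025) reviews later work.
- *Two goals and interruptible projects.* The only exact solution known to us is that of Jacka, Warren and Windridge (2011). For three identical diffusions, they show that running the middle one stochastically minimizes the time to a majority decision.

In §2 we prove the decomposition for arbitrary countable-state projects and any number of goals satisfying the matroid and intersection conditions. The Gittins-Jones theorem is the case of one goal with quota one. The proof adapts the retirement argument of Whittle (1980), and the random variables it uses correspond to the prevailing charges of Weber (1992). In §3 we show that both conditions are necessary for a solution by rankings. In §4 we treat undiscounted costs for finite chains, which includes $k$-out-of-$N$ testing.

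In §5 we use a different argument for projects with a common birth-and-death law. It gives stochastic optimality for every symmetric function of the outcomes. It also gives the optimality statement of Jacka, Warren and Windridge for all $N$ and $k$. We do not construct the limiting continuous-time strategy, but we show that discrete rules approach its decision time. Computation is discussed in §6.

**2. Optimality of the common-project rule.** Each of the $N$ independent projects is a countable-state Markov chain. Some states are terminal, and a terminal state carries at most one of the outcomes $1,\dots,q$. A project in a terminal state has *finished*.

A policy activates one unfinished project in each period, nonanticipatively, as long as there is one. The others are frozen. A project activated in state $i$ moves to $j$ with probability $p_{ij}$, and the future is discounted by the factor $a_i$, where $0<a_i\le a<1$. Put $P_{ij}\equiv a_ip_{ij}$ and $P_iv\equiv\sum_jP_{ij}v_j$. Let $D_t$ be the product of the first $t$ discount factors.

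*Goal $c$* is given by a nonempty family $\mathcal B_c$ of nonempty sets of projects, none containing another. It is *met* when all projects in some member of $\mathcal B_c$ have finished with outcome $c$. No goal is met initially. If $T_c$ is the number of periods needed to meet goal $c$, the value of a policy $\pi$ is
$$\sum_cR_cV_c^\pi,\qquad V_c^\pi\equiv E[D_{T_c};\,T_c<\infty],$$
where the rewards $R_c$ are nonnegative. We use two conditions.

**(M)** Each $\mathcal B_c$ is the family of bases of a matroid.

**(I)** $B_1\cap\dots\cap B_q\ne\emptyset$ whenever $B_c\in\mathcal B_c$ for each $c$.

For *quotas*, $\mathcal B_c$ consists of all sets of size $k_c$. Then (M) holds, and (I) says that $\sum_c(N-k_c)<N$. This covers the $k$-out-of-$N$ decision, in which $k_1=k$ and $k_2=N-k+1$. It also covers three outcomes with a quota above $2N/3$. Condition (I) is of the kind that Nakamura (1979) uses for voting games.

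*The indices.* Fix $c$ and a nonterminal state $i$. In the restart-in-$i$ problem for outcome $c$, one earns 1 on finishing with that outcome and may otherwise restart in $i$ at any time. Its value is the unique bounded solution of
$$v_j=\begin{cases}\max(P_jv,\;P_iv),&j\text{ nonterminal},\\ 1,&j\text{ terminal with outcome }c,\\ P_iv,&j\text{ terminal otherwise}.\end{cases}\tag{1}$$
The *$c$-index* of $i$ is $m_i^c\equiv v_i$. A terminal state has $c$-index 1 if its outcome is $c$, and 0 otherwise.

*The rule.* Call $B\in\mathcal B_c$ *available* if none of its projects has finished without outcome $c$. A goal is *open* if it has not been met and has an available basis. A *best basis* is an available basis with the largest sum of current $c$-indices. Under (M) the best bases are those found by the greedy algorithm, so they depend only on the order of the indices.

> The *common-project rule* chooses a best basis for each open goal and activates an unfinished project that belongs to all of them.

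Under (I) such a project exists. If exactly one goal is open, its best basis contains an unfinished project because the goal has not been met. If several are open, their best bases share a project. That project cannot have finished, since it would need two different outcomes. If no goal is open, the choice is immaterial.

*A representation.* Fix $c$ and suppress it. For $0\le m\le1$, let $v(m)$ solve (1) with the restart term $P_iv$ replaced by a retirement reward $m$. Each $v_j(m)$ is a supremum, over stopping times, of affine functions of $m$ with slopes in $[0,1]$. It is therefore convex, nondecreasing and 1-Lipschitz. Hence, for nonterminal $i$, the function $m-P_iv(m)$ is strictly increasing, and by (1) it vanishes at $m_i$. Consequently
$$0\le v_i(m)-P_iv(m)\le(m-m_i)^+,\tag{2}$$
and the first inequality is strict when $m>m_i$.

Since $v_i(m)=m$ for $m\ge m_i$, the right derivative of $v_i$ is the distribution function of a random variable $Y_i$ satisfying
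$$0\le Y_i\le m_i,\qquad v_i(m)=E\max(Y_i,m).\tag{3}$$
Below $m_i$ the slope of $v_i$ is at most $a$, so $Y_i=m_i$ with probability at least $1-a$. For a terminal state, (3) holds with $Y_i\equiv m_i$.

For a vector $\mathbf i=(i^1,\dots,i^N)$ of states, take the variables $Y_{i^n}$ to be independent and define
$$W_c(\mathbf i)\equiv E\max_{B\in\mathcal B_c}\prod_{n\in B}Y_{i^n}.\tag{4}$$

THEOREM 1. (Decomposition). *Assume* (M) *and* (I), *and let $\mathbf i$ be the initial state. Every policy satisfies $V_c^\pi\le W_c(\mathbf i)$, and the common-project rule attains equality for all $c$ simultaneously. It is therefore optimal for all nonnegative rewards, with value $\sum_cR_cW_c(\mathbf i)$. If the rule is applied to estimates that are within $\epsilon$ of the indices, then*
$$V_c^\pi\ge W_c(\mathbf i)-2\epsilon\,E\sum_tD_{t-1}\ge W_c(\mathbf i)-\frac{2\epsilon}{1-a},\tag{5}$$
*where the sum is over the periods in which a project is activated.*

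PROOF. We use the symmetric exchange property of matroids (Brualdi 1969). If $B,B'$ are bases and $n\in B'\setminus B$, there is $n'\in B\setminus B'$ such that $B-n'+n$ and $B'-n+n'$ are both bases.

Fix $c$, a state vector $\mathbf i$, and an unfinished project $n$ in state $i$. Write $y_l$ for $Y_{i^l}$, and put
$$\Phi_0\equiv\max_{B\not\ni n}\prod_{l\in B}y_l,\qquad \Phi_1\equiv\max_{B\ni n}\prod_{l\in B-n}y_l,$$
an empty maximum being zero. Let $\beta\equiv\max(\Phi_0,\Phi_1)$ and $\gamma\equiv\Phi_0/\beta$, with $\gamma\equiv0$ if $\beta=0$. Both lie in $[0,1]$ and depend only on the other projects.

If $n$ belongs to some basis, exchange gives $\Phi_0\le\Phi_1$, so $\beta=\Phi_1$. Otherwise $\Phi_1=0$ and $\beta=\Phi_0$. In either case the maximum in (4) equals $\beta\max(y_n,\gamma)$. By (3),
$$W_c(\mathbf i)=E[\beta v_i(\gamma)].$$
The same formula holds with any other state of project $n$ in place of $i$. Thus activating $n$ lowers the expected discounted value of $W_c$ by
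$$\Delta_c(\mathbf i,n)=E\big[\beta\,(v_i(\gamma)-P_iv(\gamma))\big]\ge0.\tag{6}$$

Now $W_c=1$ when goal $c$ is met, $W_c=0$ when it has no available basis, and $D_tW_c\le a^t$. Telescoping therefore gives, for every policy,
$$W_c(\mathbf i)-V_c^\pi=E\sum_{t\le T_c}D_{t-1}\,\Delta_c(\mathbf i_{t-1},n_t),\tag{7}$$
where $n_t$ is the project activated in period $t$ and $\mathbf i_{t-1}$ is the state before it is activated. This proves the upper bound.

It remains to show that $\Delta_c\le2\epsilon$ under the rule while goal $c$ is unmet. If the goal is not open, then $0\le\Delta_c\le W_c=0$. If it is open, the activated project $n$ lies in a basis $B^*$ that is best for the estimates.

Let $B\not\ni n$ be a basis with $\prod_{l\in B}y_l>0$. Then $B$ is available. Choose $n'\in B\setminus B^*$ so that $B-n'+n$ and $B^*-n+n'$ are bases. The latter is available, so the estimate for $n'$ does not exceed the estimate for $n$. By (3), $y_{n'}\le m_i+2\epsilon$. Since $B-n'+n$ is a basis,
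$$\prod_{l\in B}y_l\le(m_i+2\epsilon)\,\Phi_1.$$
Hence $\gamma\le m_i+2\epsilon$ almost surely, and (2) and (6) give $\Delta_c\le2\epsilon$. Now (7) yields (5), and $\epsilon=0$ gives equality for the exact rule. ■

To recover the Gittins-Jones theorem, take a bandit with discount factor $b$, transition probabilities $p'_{ij}$ and rewards $0\le r_i\le1$. Adjoin a terminal state $*$ to each project, and set $P_{ij}=bp'_{ij}$ and $P_{i*}=(1-b)r_i/2$. With one goal and quota one, values and indices are $(1-b)/2$ times those of Katehakis and Veinott (1987).

**3. Characterization of the goals solved by rankings.** We first show that leaving the best bases always costs something.

PROPOSITION 2. *Assume* (M). *Suppose goal $c$ is open and some basis has all its current $c$-indices positive. If an unfinished project $n$ lies in no best basis, then $\Delta_c(\mathbf i,n)>0$.*

PROOF. Under the hypothesis, the best bases are exactly those maximizing the product of the indices. With probability at least $(1-a)^N$, every $y_l$ with $l\ne n$ equals the index of project $l$. On that event $\Phi_0>m_i\Phi_1$, where $i$ is the state of $n$. Since $m_i\le a<1$, it follows that $\beta>0$ and $\gamma>m_i$. Apply the strict form of (2) in (6). ■

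In particular, one index per state cannot suffice. Consider a majority decision among three one-step projects with a common discount factor, distinct success probabilities in $(0,1)$, and $R_1,R_2>0$. The two rankings are opposite, so only the middle project is an optimal first choice. Take four probabilities $p_1<p_2<p_3<p_4$. Then $p_2$ must be preferred to $p_3$ when the third project is $p_1$, and $p_3$ to $p_2$ when it is $p_4$.

Call a rule *ordinal* if its choice is a function only of the $q$ orderings of the projects by current index and of which projects have finished with which outcomes.

THEOREM 3. (Necessity of the Conditions). *Fix the families $\mathcal B_1,\dots,\mathcal B_q$. Some ordinal rule is optimal for all projects and all nonnegative rewards if and only if* (M) *and* (I) *hold.*

PROOF. Sufficiency follows from Theorem 1. For the converse, suppose that such a rule exists.

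To prove (M) we follow the usual argument for the greedy algorithm (Edmonds 1971). Reward only goal $c$. Let project $n$ finish surely with outcome $c$ in one step, with discount factor $e^{-w_n}$, where the $w_n$ are positive and distinct. Its $c$-index is $e^{-w_n}$ and its other indices vanish.

Let $\mathcal J$ be the family of sets that are disjoint from some member of $\mathcal B_c$. The set $J$ of projects that the rule has left untouched when the goal is met must have maximum $w$-weight in $\mathcal J$. But $J$ depends only on the order of the weights. By continuity, $J$ has maximum weight for every nonnegative $w$ weakly consistent with that order.

Take $J_1,J_2\in\mathcal J$ with $|J_1|<|J_2|$. Rank $J_1$ heaviest, then $J_2\setminus J_1$, then the rest. Taking $w$ to be the indicator of $J_1$ shows that $J\supseteq J_1$. Taking the indicator of $J_1\cup J_2$ shows that $J$ also contains an element of $J_2\setminus J_1$. Since $\mathcal J$ is closed under taking subsets, it is the family of independent sets of a matroid. The members of $\mathcal B_c$ are the bases of its dual.

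To prove (I), suppose that bases $B_1,\dots,B_q$ have empty intersection. Use one-step projects. If project $n$ has discounted probability $s_n^c$ of outcome $c$, and $d_n\equiv1-\sum_cs_n^c$, then its $c$-index is $s_n^c/(s_n^c+d_n)$. Choose $s_n^c=2d_n$ for $n\in B_c$ and $s_n^c=d_n$ otherwise. Then $B_c$ is the only best basis for goal $c$.

The project that the rule activates first lies outside some $B_c$. By Proposition 2 and (7), the rule has $V_c^\pi<W_c$. Theorem 1, applied to goal $c$ alone, shows that $W_c$ is attainable. So the rule is not optimal when only that goal is rewarded. ■

For quotas, therefore, the inequality $\sum_c(N-k_c)<N$ is the exact limit of solution by rankings.

**4. Undiscounted costs.** Suppose now that the state spaces are finite and that each project, if activated repeatedly, finishes almost surely from every state. An activation in state $i$ costs $\kappa_i>0$, and there is no discounting. Work continues until a goal is met or all projects have finished. In the $k$-out-of-$N$ decision a goal is always met. Let $K$ be the total cost.

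Start a project in $i$, activate it once, and continue until it leaves a set $U$ of nonterminal states. Let $C_U$ be the cost incurred and $F_U^c$ the event that the project finishes with outcome $c$ by then. Put
$$g_i^c\equiv\min_U\frac{EC_U}{\Pr(F_U^c)}\in(0,\infty].$$
This is the least expected cost of reaching outcome $c$ when restarting in $i$ is allowed. A terminal state has $g^c=0$ if its outcome is $c$, and $g^c=\infty$ otherwise. The common-project rule now ranks smaller values of $g^c$ higher.

Let $A_c$ be the event that goal $c$ would be met if all projects were run to the end. It does not depend on the policy.

THEOREM 4. (Minimum Expected Cost). *Under these assumptions and* (M) *and* (I), *the common-project rule minimizes $E[K;A_c]$ for every $c$, and it minimizes $EK$.*

PROOF. Introduce the discount factors $a_i=e^{-\lambda\kappa_i}$ and let $\lambda\downarrow0$. The equation $m_i=P_iv(m_i)$ gives
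$$m_i^c=\max_U\frac{s_U}{s_U+d_U},\qquad s_U\equiv E[e^{-\lambda C_U};F_U^c],\quad d_U\equiv1-Ee^{-\lambda C_U}.$$
There are finitely many sets $U$, and all costs have finite second moments. Thus $m_i^c=1-\lambda g_i^c+O(\lambda^2)$ if $g_i^c<\infty$, and $m_i^c=0$ otherwise.

For small $\lambda$, the rule based on $g$ is therefore the rule of Theorem 1 applied to estimates with error $O(\lambda^2)$. The expected number of activations is bounded independently of $\lambda$. By the first inequality in (5), the rule maximizes $V_c^\pi$ to within $O(\lambda^2)$.

By (I), the events $A_c$ are disjoint, so on $A_c$ work stops exactly when goal $c$ is met. Hence every policy has
$$V_c^\pi=\Pr(A_c)-\lambda E[K;A_c]+O(\lambda^2).$$
Comparing the terms of order $\lambda$ proves the first assertion. Outside $\bigcup_cA_c$ every policy finishes all projects, at the same cost. This proves the second. ■

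Thus someone who is told the answer in advance, but must still produce the evidence for it, can do no better than the common-project rule.

**5. Projects with a common birth-and-death law.** Let all projects move on $\{0,\dots,H\}$, from arbitrary initial states, with failure at $0$ and success at $H$. An activation at an interior state $x$ produces a *card*. The card shows a move to $x+1$ or $x-1$, a finite nonnegative duration, and possibly other observations. Cards are independent, their law depends only on $x$, and both moves have positive probability.

Let $\mathcal K\subseteq\{1,\dots,N\}$. We wish to decide, for every $k\in\mathcal K$, whether at least $k$ projects succeed. Evaluating a function $f$ of the number of successes is the case $\mathcal K=\{k:f(k)\ne f(k-1)\}$. The threshold $k$ is undecided exactly when the $k$th highest position is interior. The *order-statistic rule* chooses any undecided $k\in\mathcal K$ and activates a project in the $k$th highest position.

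THEOREM 5. (Stochastic Optimality). *For projects with a common birth-and-death law, the order-statistic rule stochastically minimizes the total duration needed to decide all thresholds in $\mathcal K$.*

The proof uses the card stacks of Diaconis and Fulton (1991). It is an argument of the least-action type (Fey, Levine and Peres 2010).

PROOF. Place an infinite stack of independent cards at each interior state. Let every activation at $x$, of whichever project, use the next card in the stack at $x$. Each policy then has its correct law, and we may run two policies on the same stacks.

Suppose that $u_x$ cards have been used at each interior $x$. The number of projects at or above $x$ is then
$$Z_x(u)=Z_x(0)+\mathrm{up}_{x-1}(u_{x-1})-\mathrm{down}_x(u_x),\qquad 1\le x\le H.\tag{8}$$
Here $\mathrm{up}_x(r)$ and $\mathrm{down}_x(r)$ count the moves of each kind among the first $r$ cards at $x$. They vanish at $x=0$ and $x=H$.

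Let $u$ be the final counts of an arbitrary policy. We claim that the order-statistic rule never uses more than $u_x$ cards at any $x$. Otherwise, consider the first time it is about to do so. Its counts $w$ then satisfy $w\le u$ and $w_x=u_x$, and $x$ is the $k$th highest position for some $k\in\mathcal K$. Thus
$$Z_{x+1}(w)<k\le Z_x(w).$$

The other policy has decided $k$. If it found $k$ successes, (8) gives $Z_{x+1}(w)\ge Z_{x+1}(u)\ge k$. If it found $N-k+1$ failures, (8) gives $Z_x(w)\le Z_x(u)<k$. Both are contradictions. So every card used by the rule is also used by the other policy. ■

*Diffusions.* Let $X^1,\dots,X^N$ be independent copies of a regular diffusion on $[0,1]$, started at arbitrary interior points. Assume that $X^n$ is absorbed at $0$ or $1$ at an almost surely finite time $\zeta_n$, and that both ends can be reached.

As in Mandelbaum (1987), a *strategy* is a continuous nondecreasing process $C(t)\in[0,\infty)^N$ with $\sum_nC_n(t)=t$, such that the event $\{C(t)\le s\}$ is determined by the paths $X^n$ up to the times $s_n$. Project $n$ is at $X^n(C_n(t))$ at time $t$.

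Take nested finite grids that contain $0$, $1$ and the initial points, with mesh $h\downarrow0$. Cut each path into *legs*, each running from a grid point until it first reaches a neighboring one. By the strong Markov property the legs are cards. Let $T_h$ be the decision time of the order-statistic rule on the grid of mesh $h$.

For a single threshold $k$ we also need the following notation. Put $\ell_n\equiv\min_tX^n(t)$ and $\tau_n(b)\equiv\inf\{t:X^n(t)\le b\}$. Let $G$ be the $k$th largest of the $\ell_n$. If at least $k$ projects succeed, then $G>0$. In that case call the $k$ projects with the largest minima *winners* and the others *losers*. The positive minima are almost surely distinct, since the scale function is continuous. Define
$$T^\circ\equiv\sum_{\text{winners}}\zeta_n+\sum_{\text{losers}}\tau_n(G).\tag{9}$$
If fewer than $k$ succeed, define $T^\circ$ in the same way from the paths $1-X^n$ and the quota $N-k+1$.

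THEOREM 6. (Identical Diffusions). *The times $T_h$ converge in law to a limit $T^*$, and the decision time of every strategy is stochastically at least $T^*$. If $\mathcal K=\{k\}$, then $T_h\to T^\circ$ almost surely. In that case every strategy that runs only projects in the $k$th highest position has decision time $T^\circ$ almost surely, and so is stochastically optimal.*

PROOF. A policy on a coarse grid is also a policy on a finer one. By Theorem 5 the $T_h$ decrease stochastically, so they converge in law.

Given a strategy with decision time $T$, define a grid policy as follows. It first draws one leg of each project. Thereafter it draws the next leg of an unfinished project $n$ whenever $C_n$ reaches the end of the legs already drawn. Between draws the strategy stays within the known parts of the paths, so this policy is nonanticipative.

The policy decides $\mathcal K$ with total duration at most $T+N\delta_h$, where $\delta_h$ is the greatest duration of a leg of any of the paths. A regular diffusion is almost surely constant on no interval before absorption, so $\delta_h\to0$. By Theorem 5, $T+N\delta_h$ is stochastically at least $T_h$. Letting $h\downarrow0$ proves the lower bound.

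Now let $\mathcal K=\{k\}$. By symmetry, suppose that at least $k$ projects succeed. Consider any allocation that, until the decision, runs only unfinished projects lying within $h$ of the $k$th highest position. The grid rule has this property. A strategy that runs only the $k$th highest position has it for every $h>0$.

The $k$th highest position is always at least $G$, so no loser $n$ is run beyond $\tau_n(G-2h)$. For small $h$, therefore, no loser finishes, and the decision occurs when all winners have finished.

Next consider the moment at which the winner with minimum $G$ first reaches $G$. It has just been run, so the $k$th highest position is at most $G+h$. For small $h$ the other $k-1$ winners are above $G+h$. Hence no loser is above $G+h$ at that moment. It follows that the total time given to loser $n$ lies between $\tau_n(G+h)$ and $\tau_n(G-2h)$.

For fixed $b$, regularity makes $\tau_n$ almost surely continuous at $b$ on the event $\{\ell_n<b\}$. The level $G$ is one of the minima of the other projects, which are independent of $X^n$. So both bounds tend to $\tau_n(G)$ almost surely. This proves both remaining assertions. ■

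As an example, take $N=2k-1$ standard Brownian motions started at $1/2$. Running all of them to the end takes expected time $N/4$. For a loser, $G$ is the $k$th largest minimum among the other projects, so by the strong Markov property the expected time saved on it is $G(1-G)$. By symmetry,
$$ET^\circ=N/4-2(k-1)E[G(1-G)].$$
Substituting $p=\Pr(\ell_n>b)=(1/2-b)/(1-b)$ in the integral for this expectation gives the least expected time to a majority decision:
$$\frac N4-(k-1)\int_0^{1/2}\frac{p}{(1-p)^3}\sum_{j=k}^N\binom Njp^j(1-p)^{N-j}\,dp.$$
For $N=3$ this equals $3\ln2-3/2$.

**6. Computation.** Return to the discounted problem under (M) and (I). Suppose each project has at most $S$ states and $M\ge S$ nonzero transition probabilities. Direct dynamic programming works with as many as $S^N$ states. The common-project rule needs only the one-project equations (1), and these can be solved on-line as Katehakis and Veinott (1987) propose for a single index. There are $qN$ indices to compute at the start and $q$ more after each activation.

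Given $0<\epsilon<1$, let $T$ be the least integer with $a^T\le\epsilon(1-a)/3$. The right-hand side of (1) is a contraction with modulus $a$. Thus $T$ successive approximations from zero determine an index to within $a^T$, using $O(TM)$ operations.

Apply the rule to these estimates for $T$ periods and act arbitrarily thereafter. By the proof of Theorem 1, each $V_c^\pi$ falls short of $W_c$ by at most $2a^T/(1-a)+a^T\le\epsilon$. A policy within $\epsilon\sum_cR_c$ of the maximum value can therefore be implemented with
$$O\big(q(N+T)TM\big)$$
operations on indices, together with one greedy selection of a basis per open goal in each of the $T$ periods. For quotas that selection is a sort.

**References**

Ben-Dov, Y. (1981). Optimal Testing Procedures for Special Structures of Coherent Systems. *Management Sci.* **27** 1410–1420.

Boros, E. and Ünlüyurt, T. (1999). Diagnosing Double Regular Systems. *Ann. Math. Artif. Intell.* **26** 171–191.

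Brualdi, R. A. (1969). Comments on Bases in Dependence Structures. *Bull. Austral. Math. Soc.* **1** 161–167.

Diaconis, P. and Fulton, W. (1991). A Growth Model, a Game, an Algebra, Lagrange Inversion, and Characteristic Classes. *Rend. Sem. Mat. Univ. Politec. Torino* **49** 95–119.

Dumitriu, I., Tetali, P. and Winkler, P. (2003). On Playing Golf with Two Balls. *SIAM J. Discrete Math.* **16** 604–615.

Edmonds, J. (1971). Matroids and the Greedy Algorithm. *Math. Programming* **1** 127–136.

Fey, A., Levine, L. and Peres, Y. (2010). Growth Rates and Explosions in Sandpiles. *J. Statist. Phys.* **138** 143–159.

Gittins, J. C. and Jones, D. M. (1974). A Dynamic Allocation Index for the Sequential Design of Experiments. In *Progress in Statistics*, North-Holland, Amsterdam, 241–266.

Gkenosis, D., Grammel, N., Hellerstein, L. and Kletenik, D. (2018). The Stochastic Score Classification Problem. arXiv:1806.10660.

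Gupta, A., Jiang, H., Scully, Z. and Singla, S. (2019). The Markovian Price of Information. In *Integer Programming and Combinatorial Optimization*, Springer, 233–246.

Jacka, S., Warren, J. and Windridge, P. (2011). Minimizing the Time to a Decision. *Ann. Appl. Probab.* **21** 1795–1826.

Katehakis, M. N. and Veinott, A. F., Jr. (1987). The Multi-Armed Bandit Problem: Decomposition and Computation. *Math. Oper. Res.* **12** 262–268.

Mandelbaum, A. (1987). Continuous Multi-Armed Bandits and Multiparameter Processes. *Ann. Probab.* **15** 1527–1556.

Nakamura, K. (1979). The Vetoers in a Simple Game with Ordinal Preferences. *Internat. J. Game Theory* **8** 55–61.

Salloum, S. and Breuer, M. A. (1984). An Optimum Testing Algorithm for Some Symmetric Coherent Systems. *J. Math. Anal. Appl.* **101** 170–194.

Scully, Z. and Terenin, A. (2025). The Gittins Index: A Design Principle for Decision-Making Under Uncertainty. arXiv:2506.10872.

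Ünlüyurt, T. (2025). Sequential Testing Problem: A Follow-Up Review. arXiv:2511.15742.

Weber, R. (1992). On the Gittins Index for Multiarmed Bandits. *Ann. Appl. Probab.* **2** 1024–1033.

Whittle, P. (1980). Multi-Armed Bandits and the Gittins Index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
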